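\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\TOUR}{\mathit{TOUR}}
\newcommand{\SUBT}{\mathit{SUBT}}
\newcommand{\act}{\operatorname{act}}

\title{On the size of edge-branching trees for Metric TSP instances\\ with a large integrality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard instances of the metric Travelling Salesman Problem (TSP) are generated by maximizing the integrality gap of the Subtour Elimination Problem (SEP), in the expectation that a large gap forces a large search tree.
This paper proves such an implication for every metric instance, when branching is on edge variables and the gap is measured additively.
If an optimal SEP solution uses only edges of cost at most $\ell$, then a tree with $N$ leaves raises the SEP bound by $O(\ell\log N)$, with an absolute constant.
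For the metric of any unweighted graph, the gain is $O(\log N)$.
The result extends to branch-and-cut with all inequalities valid for closed walks through $k$ given cities, which include local cuts on $k$ nodes and combs with at most $k/2$ teeth.
There the gain is $O(k^3d^4\ell\log N)$ over any point that satisfies these cuts and whose support has maximum degree $d$ and edge costs at most $\ell$.
It follows that the balanced tetrahedron instances of Hougardy and Zhong and the balanced three-line instances of Zhong need $2^{\Omega(n)}$ leaves for every fixed $k$.
The restriction to edge branching is necessary: on theta graphs it needs $2^{\Theta(n)}$ leaves, while branching on subtour constraints needs $O(n^2)$.
\end{abstract}

\section{Introduction}
A Branch-and-Cut (B\&C) algorithm closes the distance between a Linear Programming (LP) bound and the integer optimum in two ways.
Cutting planes raise the bound at the root, and branching has to supply the rest.
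It is widely believed that the more is left to branching, the larger the search tree must be.
For general integer programs this is false, since one branching step can close an arbitrarily large gap.
Abstract models of branching \cite{LN} take the gain of each step as given.
Whether the belief is correct for a particular relaxation has to be decided from the structure of that relaxation.

For the Metric Travelling Salesman Problem (TSP), the belief guides the design of benchmarks.
Let $\TOUR(\bm c)$ be the optimal tour length for a cost vector $\bm c$, and let $\SUBT(\bm c)$ be the value of the Subtour Elimination Problem (SEP).
Benoit and Boyd \cite{BB} computed the small instances that maximize $\TOUR(\bm c)/\SUBT(\bm c)$.
Hougardy and Zhong \cite{HZ} and Zhong \cite{Z} gave families whose ratio tends to $\frac43$, and on which the solver Concorde \cite{ABCC} runs for days with about 200 and 50 cities, respectively.
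Vercesi, Gualandi, Mastrolilli and Gambardella \cite{VGMG} state the belief as a rule of thumb and turn it into a method.
Their problem IH-OPT takes a fractional SEP solution and finds integer metric costs that maximize its gap.
The resulting instances are very hard in practice, although the ratio does not always predict the size of the tree.
Their evidence is experimental.

The known lower bounds on tree size concern instances that are either built for the proof or random.
Cook and Hartmann \cite{CH} and Dey, Dubey and Molinaro \cite{DDM} construct TSP instances that are exponentially hard even with Chv\'atal--Gomory cuts or general disjunctions, respectively.
The closest work to ours is by Frieze and Pegden \cite{FP}.
They prove that random Euclidean instances have a gap, and use the distribution of the points to deduce that SEP-based trees have $\exp(\Omega(n/\log^6 n))$ leaves.
Pegden and Sevekari \cite{PS} extend this to combs of bounded size.
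None of these results applies to an arbitrary given instance, such as an output of IH-OPT.

In this paper, we prove a form of the rule of thumb that holds for \emph{every} metric instance.
Suppose that some optimal SEP solution uses only edges of cost at most $\ell$.
Then every tree that branches on edge variables and proves optimality with SEP bounds has at least
\begin{equation}\label{eq:intro}
 2^{(\TOUR(\bm c)-\SUBT(\bm c))/(\gamma\ell)}
\end{equation}
leaves, where $\gamma$ is an absolute constant (Corollary~\ref{cor:main}).
There is no assumption on the dimension of the metric, the structure of the LP solution, or the rule that selects the branching edge.
For unweighted graph metrics one can take $\ell=1$, so every such instance with ratio $1+\varepsilon$ needs $2^{\Omega(\varepsilon n)}$ leaves.
We prove a corresponding result in the presence of all cuts that depend on at most $k$ prescribed cities (Theorem~\ref{thm:cuts}).
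The gap is then measured from a point that satisfies these cuts, and the constant is polynomial in $k$ and in the maximum degree of the support of that point.
This gives exponential lower bounds for the balanced members of the families in \cite{HZ,Z}, for which we know of no earlier proof of hardness.

These results are asymptotic: we obtain $\gamma=2\cdot10^9$, which says nothing numerically about the small instances of \cite{VGMG}.
They also do not cover all of Concorde, which can use combs with many teeth and can branch on subtour constraints.
The latter exclusion is unavoidable, as we show that \eqref{eq:intro} fails for subtour branching.

Section 2 fixes the notation and the model.
Section 3 states the main theorems and prepares their proof.
Section 4 gives an adversary procedure that selects a leaf, and Section 5 constructs a cheap LP solution in that leaf.
Section 6 contains the applications, and Section 7 concludes.

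\section{Background material}
Let $V$ be a set of $n\geq3$ cities and $E$ the set of all pairs of cities.
The cost vector $\bm c\in\mathbb R_+^E$ satisfies the triangle inequalities; zero entries are allowed.
For $S\subseteq V$, the sets $\delta(S)$ and $E(S)$ consist of the edges with exactly one and with two endpoints in $S$.
A \emph{weighting} of a finite node set is a nonnegative vector $\bm y$ on its pairs.
We write $y(F)=\sum_{e\in F}y_e$, and call $y(\delta(v))$ the \emph{degree} of $v$.
A weighting is \emph{cut-feasible} if $y(\delta(S))\geq2$ for every nonempty proper subset $S$.
A cut of weight exactly 2 is \emph{tight}.
The polytope $P_{SEP}$ consists of the cut-feasible weightings of $V$ with all degrees equal to 2, and $\SUBT(\bm c)=\min\{\bm c^T\bm x\mid\bm x\in P_{SEP}\}$.

\paragraph{Cutting planes.}
For a walk $\omega$, let $\chi^\omega_e$ be the number of times it traverses $e$.
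For $k\geq2$, a weighting $\bm y$ is \emph{$k$-routable} if, for every set $R$ of at most $k$ nodes, there is a random closed walk $\omega$ that always visits all of $R$ and satisfies $\mathbb E\chi^\omega\leq\bm y$.
We set
\[
 P_k:=\{\bm x\in\mathbb R^E_+\mid \bm x\text{ is $k$-routable and all its degrees are }2\}.
\]
Relaxations of this kind go back to Carr \cite{Carr}.
Every tour lies in $P_k$.
By the max-flow min-cut theorem, 2-routable means cut-feasible, so $P_2=P_{SEP}$.

A \emph{$k$-terminal cut} is an inequality $\bm a^T\bm x\geq b$, with $\bm a\geq0$, that holds for $\chi^\omega$ whenever $\omega$ is a closed walk through some fixed set of at most $k$ cities.
By the separation theorem, these cuts and the degree constraints describe $P_k$.
Every inequality that is valid for the closed spanning walks of a graph obtained by shrinking $V$ to at most $k$ nodes is a $k$-terminal cut: choose one city in each shrunk node.
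The local cuts of Concorde have this form \cite{ABCC}.
A comb inequality with at most $k/2$ teeth is also a $k$-terminal cut: choose in each tooth one city inside the handle and one outside.

\paragraph{Branching trees.}
An \emph{edge-branching tree} is a finite rooted binary tree in which each internal node names an edge $e$, and its two children impose $x_e=0$ and $x_e=1$.
A node \emph{contains} a vector if the vector satisfies all equations on the path from the root.
The tree \emph{solves $\bm c$ over $P_k$} if every point of $P_k$ contained in a leaf costs at least $\TOUR(\bm c)$.

A completed B\&C run gives such a tree if it branches on edges, adds only $k$-terminal cuts, and prunes only nodes whose LP is infeasible or has value at least that of a known tour.
The cuts may be added at any node and in any number.
Fixing a variable by reduced costs or probing is a branching in which one child is a leaf.
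Recording these steps multiplies the size of the tree by at most $n^2$.

\paragraph{Two classical tools.}
\begin{lemma}[Sekanina \cite{Sek}]\label{lem:sek}
The nodes of a connected graph can be ordered so that consecutive nodes are at distance at most 3.
\end{lemma}

To \emph{split off} two edges $uw$ and $vw$ by $\lambda$ means to subtract $\lambda$ from each and add $\lambda$ to $uv$, discarding the new edge if $u=v$.
This never raises the weight of a cut.

\begin{lemma}[Lov\'asz \cite{Lov}]\label{lem:lov}
Let $\bm y$ be cut-feasible weights on a loopless multigraph with at least three nodes, and let $w$ be a node.
There are amounts $\lambda_{ef}\geq0$, for the pairs of edges at $w$ with $e=f$ allowed, such that splitting off all pairs by these amounts removes exactly the weight at $w$ and leaves every cut other than $\delta(w)$ with weight at least 2.
\end{lemma}

This weighted form follows from the theorem for unweighted multigraphs by scaling and taking limits.
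The conclusion on cuts remains true if only some of the pairs are split.
In particular, a pair with $\lambda_{ef}>0$ lowers no tight cut other than $\delta(w)$.

\section{The bound proved by an edge-branching tree}
Our main results are the following two theorems, in which $\gamma=2\cdot10^9$.

\begin{theorem}\label{thm:sep}
Let $\bm y$ be a cut-feasible weighting of $V$ whose support edges cost at most $\ell$.
Every edge-branching tree with $N$ leaves has a leaf that contains a point $\bm x\in P_{SEP}$ with
\[
 \bm c^T\bm x\leq\bm c^T\bm y+\gamma\,\ell\log_2N .
\]
\end{theorem}

\begin{theorem}\label{thm:cuts}
Let $\bm x^*\in P_k$ have at most $d$ support edges at each city, each of cost at most $\ell$.
Every edge-branching tree with $N$ leaves has a leaf that contains a point $\bm x\in P_k$ with
\[
 \bm c^T\bm x\leq\bm c^T\bm x^*+\gamma\,k^3d^4\ell\log_2N .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
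Let $\ell>0$.
Suppose that some optimal SEP solution uses only edges of cost at most $\ell$, or that $\bm c$ is the shortest-path metric of a connected graph with edge lengths at most $\ell$.
Then every edge-branching tree that solves $\bm c$ over $P_{SEP}$ has at least $2^{(\TOUR(\bm c)-\SUBT(\bm c))/(\gamma\ell)}$ leaves.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sep} to the optimal SEP solution.
In the second case, first route each of its edges along a shortest path.
This preserves both the cost and cut-feasibility.
\end{proof}

The main obstacle in the proof is that a tree can fix all long edges to zero with few nodes.
When it also fixes the edges in some region, the LP solution cannot jump over that region, and must cross it along the fixed edges.
We therefore answer the branchings so that the fixed edges form many parallel paths, which preserve all connections through the region.
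The LP solution then changes only near the region, and a potential function shows that the region has size $O(\log N)$.

\paragraph{Restoring the degree constraints with short edges.}
A cut-feasible weighting can be turned into a point of $P_{SEP}$ at no extra cost; this is the parsimonious property \cite{GB}.
We need a version that creates no long edges.

\begin{lemma}\label{lem:short}
For every cut-feasible weighting $\bm y$ of $V$ there is an $\bm x\in P_{SEP}$ with $\bm c^T\bm x\leq\bm c^T\bm y$ whose support edges join cities at distance at most 5 in the support graph of $\bm y$.
\end{lemma}
\begin{proof}
Lower the entries of $\bm y$ until every support edge lies in a tight cut.
Then
\begin{equation}\label{eq:sparse}
 y(E(S))\leq2|S|-2\qquad\text{for every nonempty }S\subseteq V.
\end{equation}
Indeed, if $S$ spans a support edge, a tight cut through that edge divides $S$ into two smaller sets, and induction applies.

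Consider the walks $\pi$ in the support graph with at most five edges and distinct endpoints.
A \emph{packing} gives them weights $f_\pi\geq0$ such that $\sum f_\pi\chi^\pi\leq\bm y$, and such that the multigraph with an edge of weight $f_\pi$ between the endpoints of each $\pi$ is cut-feasible.
The packings form a nonempty polytope, since $\bm y$ itself is one.
Choose a packing that minimizes $\sum f_\pi$, and let $\bm x$ be the weighting given by its multigraph.
The triangle inequalities give $\bm c^T\bm x\leq\bm c^T\bm y$.
It remains to show that every cut $\delta(w)$ is tight, where tightness now refers to $\bm x$.

Apply Lemma~\ref{lem:lov} to the multigraph at each city $w$ separately.
Call two walks ending at $w$ a \emph{$w$-pair} if their amount $\lambda$ is positive.
We declare cities \emph{good}, one at a time, for as long as possible.
A city $w$ becomes good if the concatenation of some $w$-pair can be divided into one or more pieces of at most five edges, all division points being cities that are already good.

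We claim that each good $w$ has a vector $\bm g^w$, indexed by the walks, such that:
\begin{enumerate}[(a)]
\item $g^w_\pi\geq0$ whenever $f_\pi=0$;
\item $\sum g^w_\pi\chi^\pi\leq0$ and $\sum g^w_\pi\leq-1$;
\item adding $\bm g^w$ lowers no tight cut, except that a tight $\delta(w)$ may fall by at most 2.
\end{enumerate}
We argue by induction.
Let $\pi,\pi'$ be the pair that makes $w$ good, and let $v_0,\dots,v_{p+1}$ be the successive endpoints of its pieces $\rho_0,\dots,\rho_p$.
If $v_0=v_{p+1}$, take $\bm g^w=-\bm1_\pi-\bm1_{\pi'}$.
Otherwise discard the pieces between equal terms, so that the $v_i$ are distinct, and take
\[
 \bm g^w=-\bm1_\pi-\bm1_{\pi'}+\sum_{i=0}^p\bm1_{\rho_i}+\sum_{i=1}^p\bm g^{v_i}.
\]
Properties (a) and (b) are immediate.
Splitting off the pair satisfies (c).
Replacing the resulting edge $v_0v_{p+1}$ by the path $v_0v_1\cdots v_{p+1}$ lowers no cut, and raises $\delta(v_i)$ by 2 for $1\leq i\leq p$.
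This compensates for $\bm g^{v_i}$ and proves the claim.

If $w$ is good, then $\delta(w)$ is tight, since otherwise $\bm f+\varepsilon\bm g^w$ would be a better packing for small $\varepsilon>0$.
Suppose that the set $B$ of cities that are not good is nonempty.
For $w\in B$, divide the concatenation of any $w$-pair at all its good inner cities.
Some piece has at least six edges, and hence at least four edges in $E(B)$, counted with multiplicity.
The amounts of the $w$-pairs sum to $x(\delta(w))/2\geq1$, and each walk has two endpoints.
Summing over $w\in B$ and using \eqref{eq:sparse}, we get the contradiction
\[
 4|B|\leq2\sum_\pi f_\pi\chi^\pi(E(B))\leq2y(E(B))\leq4|B|-4.\qedhere
\]
\end{proof}

\paragraph{Clusters.}
We prove both theorems together.
Until the end of Section 5, fix a point $\bm x^*\in P_k$ whose support edges cost at most $\ell$, in one of two settings:
\begin{enumerate}[(A)]
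\item $k=2$, the support is arbitrary, and $m:=120$;
\item $k\geq2$, each city has at most $d$ support edges, and $m:=30kd$.
\end{enumerate}
Put $K:=2k$.
Since $d\geq2$, we have $m\geq30K$ in both settings.

\begin{lemma}\label{lem:clusters}
If $n\geq m$, then $V$ can be partitioned into \emph{clusters} $C$ with $m\leq|C|\leq3m$ and with $c_{uv}\leq20m\ell$ for all $u,v\in C$.
In setting (B) we can also ensure $x^*(E(C))\geq30k$.
\end{lemma}
\begin{proof}
In setting (A), order the support graph by Lemma~\ref{lem:sek}, form consecutive blocks of $m$ cities, and add the remainder to the last block.

In setting (B), every city has an edge of weight at least $2/d$.
A minimal cover of $V$ by such edges consists of disjoint stars.
A star with $s$ cities has $2\leq s\leq d+1$ and weight at least $2(s-1)/d\geq s/d$.
Shrink the stars in the support graph and order them by Lemma~\ref{lem:sek}.
Cities of consecutive stars are at cost at most $11\ell$.
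Form consecutive blocks, closing a block as soon as it has $m$ cities, and add the remainder to the last block.
Each block has at most $3m$ cities, at most $3m/2$ stars, and internal weight at least $m/d$.
\end{proof}

Let $G$ be the graph on the clusters in which two clusters are adjacent if a support edge of $\bm x^*$ joins them.
It is connected, but its degrees may be unbounded in setting (A).
Neighbours and distances of clusters always refer to $G$.
We will use that
\begin{equation}\label{eq:near}
 c_{uv}\leq150m\ell\qquad\text{if the clusters of $u$ and $v$ are at distance at most }6.
\end{equation}

\section{An adversary procedure for selecting a leaf}
We descend the tree in the manner of the Prover--Delayer games of Pudl\'ak and Impagliazzo \cite{PI}.
The state of the adversary is described as follows.

A \emph{cable} consists of $K$ disjoint paths on cities, each with at least two cities and each listed from first to last.
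Its two \emph{ends} are the set of the $K$ first cities and the set of the $K$ last cities.
A cable may be reversed as a whole.

A \emph{configuration} $\sigma$ consists of a proper subset $U$ of the clusters, called \emph{frozen}, and of disjoint cables that cover exactly the cities of the frozen clusters.
The other clusters are \emph{free}.
A frozen cluster is \emph{active} if it has a free neighbour.
Each end is assigned to an active cluster, its \emph{owner}.
We require:
\begin{description}
\item[(C1)] Every active cluster owns exactly two ends. Each end lies in one cluster, which is its owner or a neighbour of its owner.
\item[(C2)] Every cable edge joins cities whose clusters are at distance at most 6.
\item[(C3)] Regard each cable as an edge between the owners of its ends. Then active clusters in the same component of $G[U]$ are connected by cables.
\item[(C4)] There is a map $\varphi$ that sends each active cluster to a free neighbour and takes each value at most four times.
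\end{description}
A pair of cities $uv$ is \emph{open} if
\begin{enumerate}[(a)]
\item $u$ and $v$ lie in free clusters at distance at most 6, possibly the same one; or
\item $u$ belongs to an end, and $v$ lies in a free neighbour of the owner of that end.
\end{enumerate}
A vector \emph{fits} $\sigma$ if it equals 1 on the cable edges and 0 on all other pairs that are not open.
Finally, the potential of $\sigma$ is
\[
 \Phi(\sigma):=|U|+\#\{\text{active clusters}\}+2\,\#\{\text{components of }G[U]\}.
\]

\begin{lemma}\label{lem:step}
Suppose that there are more than $\Phi(\sigma)+8$ clusters.
Let $uv$ be open in $\sigma$ and let $b\in\{0,1\}$.
There is a configuration $\sigma'$ with $\Phi(\sigma')\leq\Phi(\sigma)+8$ such that every vector $\bm x$ that fits $\sigma'$ also fits $\sigma$ and has $x_{uv}=b$.
\end{lemma}
\begin{proof}
The words free and active refer to $\sigma$.
Take $\varphi$ from (C4).
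If $uv$ is of type (b), and $A$ owns the end containing $u$, redefine $\varphi(A)$ to be the cluster of $v$.
Each value is now taken at most five times.

\emph{Step 1: choosing the clusters to freeze.}
For a set $F$ of free clusters, call an active cluster $A$ \emph{used} if $\varphi(A)\in F$.
Let $G_F$ be $G[U\cup F]$ with all edges between unused active clusters and $F$ deleted.
Let $\act(F)$ be the set of clusters in $U\cup F$ that have a neighbour outside $U\cup F$, and put
\[
 \Psi(F):=|U\cup F|+|\act(F)|+2\,\#\{\text{components of }G_F\}.
\]
Then $\Psi(\emptyset)=\Phi(\sigma)$, and adding one cluster to $F$ raises $\Psi$ by at most 4.
Start with the one or two free clusters that contain $u$ or $v$.
Apply the following rules for as long as possible.
\begin{enumerate}
\item If a deleted edge $AC$, with $A\in U$, joins two components of $G_F$, add $\varphi(A)$ to $F$.
\item If a set $S\subseteq\act(F)$ has fewer than $|S|/4$ neighbours outside $U\cup F$, add all these neighbours to $F$.
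\end{enumerate}
The first rule attaches the new cluster to $A$ and restores the edge $AC$.
The number of components falls, so $\Psi$ changes by at most $1+1-2=0$.
The second rule removes all of $S$ from $\act(F)$, while the new clusters contribute less than $|S|$ to $\Psi$.
Both rules enlarge $F$, so the process stops, with $\Psi(F)\leq\Phi(\sigma)+8$.

Put $U':=U\cup F$.
Since $|U'|\leq\Psi(F)$, this is a proper subset of the clusters.
As the first rule does not apply, $G_F$ and $G[U']$ have the same components.
Thus $\Psi(F)$ is the potential of any configuration with frozen set $U'$.
As the second rule does not apply, Hall's theorem gives (C4) for $U'$.

\emph{Step 2: planning the cables.}
Define a multigraph $M$.
Its nodes are the clusters of $F$, called \emph{junctions}, and one additional node $[A]$ for each $A\in\act(F)$.
For an active cluster $A$, let $\nu(A)=\varphi(A)$ if $A$ is used, and $\nu(A)=[A]$ otherwise.
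The latter node exists because $\varphi(A)\notin U'$.
The edges of $M$ are:
\begin{enumerate}[(i)]
\item for each cable of $\sigma$ with owners $A,A'$, one edge $\nu(A)\nu(A')$;
\item for each $A\in\act(F)$, two edges from $[A]$ to $\varphi(A)$ if $A$ is used, and two edges from $[A]$ to $A$ if $A\in F$;
\item two edges between consecutive clusters in an order given by Lemma~\ref{lem:sek}, applied to each component of the graph on $F$ that joins clusters at distance at most 2;
\item if $uv$ is of type (a), two edges between the clusters of $u$ and $v$, which are loops if these coincide.
\end{enumerate}
Edges of types (iii) and (iv) join clusters at distance at most 6.
Each node $[A]$ has degree 2.
Each junction has even degree, at most $10+12+4+4=30$.

We claim that the nodes of $M$ arising from one component of $G_F$ are connected in $M$.
By (C3) and (i), the nodes $\nu(A)$ for the active clusters of one component of $G[U]$ are connected.
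By (iii), adjacent clusters of $F$ are connected.
If $AC$ is an edge of $G_F$ with $A\in U$ and $C\in F$, then $\nu(A)=\varphi(A)$ lies in $F$ within distance 2 of $C$, so (iii) connects them too.
Finally, (ii) attaches the remaining nodes $[A]$.
This proves the claim.

Since $G$ is connected, each component of $G[U']$ meets $\act(F)$.
Hence each component of $M$ contains a node $[A]$.
Take an Euler tour of each component and break it at all such nodes.
We obtain trails whose inner nodes are junctions.
Together they pass through each junction between 1 and 15 times.

\emph{Step 3: building the cables.}
A junction has at least $30K$ cities.
We can therefore arrange all its cities into short cables, one for each passage.
Along each trail, list the old cables and the short cables in order, and join facing ends by perfect matchings.
A trail from $[A]$ to $[A']$ becomes one cable, whose ends we assign to $A$ and $A'$.
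This defines $\sigma'$.

An end owned by $A$ is either an old end of $A$, or lies in a cluster of $F$ equal to $A$ or $\varphi(A)$.
This gives (C1).
Each new cable edge lies inside a junction, or joins junctions at distance at most 6, or joins an old end of some $A$ to $\varphi(A)$.
It is therefore open in $\sigma$, and (C2) holds.
The trails of one Euler tour connect all its nodes $[A]$, so the claim gives (C3).

Every pair that is open in $\sigma'$ is open in $\sigma$.
This needs checking only at a new end.
Such an end lies in a cluster of $F$ within distance 2 of every neighbour of its owner, so its open pairs were of type (a) in $\sigma$.
All old cable edges are kept.
Hence every vector that fits $\sigma'$ fits $\sigma$.

It remains to decide $uv$, which is not open in $\sigma'$.
In case (b), the end containing $u$ faces an end of a short cable in the cluster of $v$, and we place $v$ in that end.
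In case (a), an edge of type (iv) gives facing ends of two different short cables, and we place $u$ and $v$ in these ends.
Since $K\geq2$, the matching between the two ends can be chosen to contain $uv$ or to avoid it, according to $b$.
\end{proof}

\begin{lemma}\label{lem:leaf}
Consider an edge-branching tree with $N$ leaves, and let $t=\lfloor\log_2N\rfloor$.
If there are more than $8t$ clusters, then there are a configuration with $|U|\leq8t$ and a leaf that contains every vector fitting it.
\end{lemma}
\begin{proof}
Start at the root with $U=\emptyset$.
We maintain that the current node contains every vector fitting the current configuration.
If the branching edge is not open, all these vectors have the same value on it, 0 or 1, and we move to the corresponding child.
If it is open, we move to a child with at most half of the remaining leaves and apply Lemma~\ref{lem:step}.
This happens at most $t$ times, so the lemma is always applicable and the potential never exceeds $8t$.
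\end{proof}

\section{Constructing a cheap point in the selected leaf}
\begin{lemma}\label{lem:repair}
For every configuration there is a point $\bm x\in P_k$ that fits it and satisfies
\[
 \bm c^T\bm x\leq\bm c^T\bm x^*+1350\,m^2\ell\,\mu\,|U|,
\]
where $\mu=2$ in setting (A) and $\mu=4md$ in setting (B).
\end{lemma}

We will build the point with some clusters shrunk to single nodes.
Before doing so, we show how to expand such a node.

\begin{lemma}\label{lem:expand}
Let $\bm z$ be a $k$-routable weighting on at least two nodes.
Suppose that one node represents a set $C$ of cities and has degree $D\leq2|C|-2k-2$.
Replace this node by the cities of $C$, divide each incident edge equally among them, and spread a total weight $|C|-D/2$ equally over the pairs in $C$.
The result is $k$-routable, the cities of $C$ have degree 2, and the other degrees are unchanged.
\end{lemma}
\begin{proof}
The statements on degrees are immediate.
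Let $R$ be a set of at most $k$ nodes after the expansion.
If $R$ misses $C$, take a random walk for $R$ in $\bm z$ and replace each visit to $C$ by a uniformly random city of $C$.

Otherwise, take a random closed walk $\omega$ through the image of $R$ with $\mathbb E\chi^\omega\leq\bm z$.
If the image is just $C$, first add another node to it.
By shortening $\omega$ to a path between each two consecutive prescribed nodes, we may assume that it visits $C$ between 1 and $k$ times.

For each edge $e$ at $C$ put $s_e=(z_e-\mathbb E\chi^\omega_e)/2$, and let $s=\sum s_e\leq D/2$.
Draw $J\in\{\lfloor s\rfloor,\lceil s\rceil\}$ with mean $s$.
Then draw $J$ edges independently with probabilities $s_e/s$, and add to $\omega$ an excursion from $C$ along each of them and back.
The new walk uses each edge $e$ at $C$ exactly $z_e$ times in expectation.
Its number $j$ of visits to $C$ therefore has mean $D/2$, and always satisfies $1\leq j\leq k+D/2+1\leq|C|$.

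Independently choose a uniformly random order of $C$.
Divide it into $j$ paths, the first $j-1$ being single cities, and substitute these paths for the $j$ visits.
The resulting closed walk visits all of $C$, and hence all of $R$.
Each entry and each exit city is uniform in $C$, and each of the $|C|-j$ inner edges is a uniform pair in $C$.
Thus the expected use of every edge meeting $C$ equals its new weight.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
If $U=\emptyset$, take $\bm x=\bm x^*$.
Otherwise fix $\varphi$ as in (C4), and define a set $W$ of free clusters, called \emph{hubs}.
In setting (A) it is the image of $\varphi$.
In setting (B) it consists of all free neighbours of frozen clusters, and each cluster has at most $3md$ neighbours.
In both settings $|U|+|W|\leq\mu|U|$.
Call a city \emph{outer} if its cluster is not in $U\cup W$.

\emph{Step 1: the shrunk weighting.}
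We define $\bm z$ on the outer cities, the frozen cities and the hubs, each hub being one node.
\begin{enumerate}[(i)]
\item Edges between outer cities keep their weights from $\bm x^*$.
\item Let $uv$ be a support edge of $\bm x^*$ with $u$ outer and $v$ in a cluster $C\in U\cup W$. Add $x^*_{uv}$ to the edge from $u$ to $C$ if $C\in W$, and to the edge from $u$ to $\varphi(C)$ if $C\in U$. The latter case does not occur in setting (B).
\item Every cable edge has weight 1. Every city in an end owned by $A$ is joined to $\varphi(A)$ with weight 1.
\item Order each component of the graph on $W$ that joins clusters at distance at most 2 by Lemma~\ref{lem:sek}. Join consecutive hubs by an edge of weight $K$.
\end{enumerate}
All outer and frozen cities have degree 2.
At each hub, the edges of types (iii) and (iv) have total weight at most $8K+2K=10K$.

\emph{Step 2: $\bm z$ is $k$-routable.}
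Regard the cables and the edges of type (iv) as \emph{links} between hubs, and call the components of the resulting multigraph \emph{zones}.
Adjacent hubs lie in one zone by (iv).
So do $\varphi(A)$ and any hub adjacent to the frozen cluster $A$.
By (C3), so do all hubs $\varphi(A)$ with $A$ in one component of $G[U]$.
Thus the hubs of a component of $G[U\cup W]$ lie in one zone.
Each such component contains a hub, because $G$ is connected and some cluster is free.

Let $\zeta$ send each outer city to itself, and each other city to the zone of its component.
A support edge of $\bm x^*$ with no outer endpoint becomes a loop under $\zeta$.
For an edge $uv$ as in (ii), the hub that receives its weight lies in the zone $\zeta(v)$.

Let $R$ be a set of at most $k$ nodes of $\bm z$.
Our walk will traverse in full every cable path that meets $R$, so we may assume that each such path contains only one member of $R$.
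For a frozen $r\in R$, let $r^-$ and $r^+$ be the hubs attached to the first and last city of its path.
For any other $r\in R$ put $r^-=r^+=r$.
Let $r^*=r$ if $r$ is outer, and otherwise let $r^*$ be a city of the hub $r^-$.

Take a random closed walk through the cities $r^*$ whose expected edge use is at most $\bm x^*$.
For each outcome, list $R$ as $r_1,\dots,r_j$ in a cyclic order of visit, and divide the walk into segments from $r_i^*$ to $r_{i+1}^*$.
Apply $\zeta$ to each segment and delete loops and cycles, which leaves a path that meets each zone at most once.
Turn this path into a walk from $r_i^+$ to $r_{i+1}^-$, using the corresponding edges of types (i) and (ii) and a simple path of links inside each zone.

These at most $k$ walks use each link at most $k$ times in total.
An edge of type (iv) has weight $K=2k$.
A cable has at least $K-k=k$ paths that avoid $R$, and we take a different one for each use.
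Together with the paths of the frozen members of $R$, the walks form a closed walk through $R$.
It respects the weights of types (iii) and (iv) in every outcome, and those of types (i) and (ii) in expectation.

\emph{Step 3: the degrees of the hubs.}
In setting (B), Lemma~\ref{lem:clusters} shows that a hub $C$ has degree at most
\[
 x^*(\delta(C))+10K\leq2|C|-60k+20k\leq2|C|-2k-2.
\]
In setting (A), apply Lemma~\ref{lem:lov} at each hub $C$ in turn, but split only the pairs in which both edges lead to outer cities.
Since outer cities have degree 2, no such pair creates a loop, and their degrees stay 2.
The edges of type (iii) keep the degree of $C$ above 2, so the weighting remains cut-feasible, that is, 2-routable.
The weight left on edges from $C$ to outer cities was paired with edges of types (iii) and (iv).
Hence $C$ now has degree at most $20K=80\leq2|C|-6$.
Each new edge joins outer cities whose clusters are within distance 2 of $C$.
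The new edges have total weight at most half the weight of type (ii), and thus at most $3m(|U|+|W|)$.

\emph{Step 4: expansion.}
Apply Lemma~\ref{lem:expand} to the hubs one after another.
This gives a point $\bm x\in P_k$ that equals 1 on the cable edges.
Every other support edge joins an end owned by some $A$ to $\varphi(A)$, or joins cities of free clusters at distance at most 6.
So $\bm x$ fits the configuration, and all its support edges cost at most $150m\ell$ by (C1), (C2) and \eqref{eq:near}.

Between outer cities, $\bm x$ differs from $\bm x^*$ only by the edges of Step 3.
The remaining edges meet a cluster of $U\cup W$ and have total weight at most $6m(|U|+|W|)$.
Therefore $\bm c^T\bm x\leq\bm c^T\bm x^*+150m\ell\cdot9m\mu|U|$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sep} and~\ref{thm:cuts}]
Let $t=\lfloor\log_2N\rfloor$.
We show that, in both settings, some leaf contains a point of $P_k$ of cost at most
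\begin{equation}\label{eq:final}
 \bm c^T\bm x^*+10800\,m^2\mu\,\ell\,t .
\end{equation}
If $t=0$, take $\bm x^*$.
If $t\geq1$ and $n\leq24mt$, Lemma~\ref{lem:sek} gives a tour of cost at most $6n\ell\leq144m\ell t$, and every tour is contained in some leaf.
Otherwise there are more than $8t$ clusters, and Lemmas~\ref{lem:leaf} and~\ref{lem:repair} give \eqref{eq:final}.

In setting (B), we have $10800m^2\mu=43200\cdot30^3k^3d^4\leq\gamma k^3d^4$, which proves Theorem~\ref{thm:cuts}.
For Theorem~\ref{thm:sep}, Lemma~\ref{lem:short} turns $\bm y$ into a point $\bm x^*\in P_{SEP}$ of no greater cost whose support edges cost at most $5\ell$.
Setting (A) then gives the constant $10800\cdot120^2\cdot2\cdot5\leq\gamma$.
\end{proof}

\section{Provably hard instances}
We first apply the theorems to IH-OPT, then to families from the literature, and finally compare the two branching rules.

\subsection{Instances generated by IH-OPT}
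Given $\bar{\bm x}\in P_{SEP}$ and a number $\Delta>0$, the problem IH-OPT of \cite{VGMG} minimizes $\bm c^T\bar{\bm x}$ over the integer metrics with $\TOUR(\bm c)\geq\Delta$.
For any feasible $\bm c$, Theorem~\ref{thm:sep} shows that an edge-branching tree solving $\bm c$ over $P_{SEP}$ has
\begin{equation}\label{eq:ih}
 \log_2N\geq\frac{\Delta-\bm c^T\bar{\bm x}}{\gamma\max\{c_e\mid\bar x_e>0\}} .
\end{equation}
This does not require $\bar{\bm x}$ to be optimal for $\bm c$.
The bound is therefore unaffected by the decision in \cite{VGMG} to drop the complementary slackness constraints of \cite{BB}.

No exponential bound can depend on the ratio and on $n$ alone.
Take a fixed instance with $n_0$ cities and ratio close to $\frac43$, and add copies of one city at distance zero.
The ratio does not decrease, by Lemma~\ref{lem:short}.
Branch on all edges at the other $n_0-1$ cities, stopping at infeasible nodes.
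This gives $n^{O(n_0)}$ leaves.
When the copies are shrunk, every feasible point in a leaf becomes a connected Eulerian multigraph of the same cost, so the tree solves the instance.

\subsection{Tetrahedron, three-line and theta instances}
We consider three families, each with $n=\Theta(p)$ cities.
\begin{enumerate}
\item The \emph{balanced tetrahedron instance} is the Euclidean instance $T_{p,p}$ of \cite{HZ}.
Take an equilateral triangle $ABC$ with side $p$ and centre $O$.
The cities are these four points and the points that divide each of the six segments between them into $p$ equal parts.
For $p\geq40$, Theorem 3.17 of \cite{HZ} gives the lower bound $4p+4p/\sqrt3-69$ on the optimal tour of a subset of these cities, and hence on $\TOUR(\bm c)$.
\item The \emph{balanced three-line instance} has cities $(a,i)$ with $a\in\{1,2,3\}$ and $0\leq i\leq p$.
The cost from $(a,i)$ to $(a',i')$ is $|i-i'|$, plus 2 if $a\neq a'$.
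Up to scaling, this is the rectilinear instance of \cite{Z} with three equal lines.

Here $\TOUR(\bm c)\geq4p+6$, which is a path inequality \cite{CFN}.
To see it, suppose that a tour changes lines $r$ times.
It then consists of $r$ paths inside lines, so at most $r-3$ of the $3p$ unit intervals are spanned by no path of their own line.
The cut between positions $i$ and $i+1$ is crossed at least twice, and at least four times if its three intervals are spanned.
The cost is thus at least $4p-2(r-3)+2r$.
\item The \emph{theta instance}, for even $p$, is the metric of the unweighted graph formed by three internally disjoint paths of $p$ edges between two cities $s$ and $s'$.
Theorem~\ref{thm:theta} shows that $\TOUR(\bm c)=4p-2$.
\end{enumerate}

\begin{theorem}\label{thm:families}
There is an absolute constant $\beta>0$ such that, for each of these instances and for $2\leq k\leq\beta n$, every edge-branching tree that solves it over $P_k$ has at least $2^{\beta n/k^4}$ leaves.
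\end{theorem}

The proof needs a cheap point of $P_k$, which the next lemma supplies.

\begin{lemma}\label{lem:ladder}
Let $v_0,\dots,v_q$ be distinct cities with $c_{v_iv_{i+1}}=1$ and $c_{v_iv_{i+2}}=2$ for all $i$, where $q\geq3$.
Let $T$ be a tour that traverses both paths $v_0v_2v_4\cdots$ and $v_1v_3v_5\cdots$ in increasing order.
Then $P_k$ contains a point of cost $c(T)-(q-2)/(k+1)$ that is supported on $T$ and the edges $v_iv_{i+1}$.
\end{lemma}
\begin{proof}
For $1\leq b\leq b'\leq q-2$, let $\bm h_{b,b'}$ be the vector that subtracts the edges $v_iv_{i+2}$ with $b-1\leq i\leq b'$, and adds the edges $v_{b-1}v_b$ and $v_{b'+1}v_{b'+2}$.
Because $T$ traverses the two paths in the same direction, $\chi^T+\bm h_{b,b'}$ is a single cycle.
It passes through all cities except $v_{b+1},\dots,v_{b'}$.
Put
\[
 \bm x=\chi^T+\frac1{2k+2}\sum_{a=1}^{q-2}\bm h_{a,a}.
\]
All degrees are 2, and $\bm c^T\bm h_{a,a}=-2$ gives the stated cost.

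Given $R$ with $|R|\leq k$, divide $\{1,\dots,q-2\}$ between $a$ and $a+1$ whenever $v_{a+1}\in R$.
This gives at most $k+1$ intervals $[b,b']$, each with $v_{b+1},\dots,v_{b'}\notin R$.
If $b'\geq b+2$, then
\[
 \sum_{a=b}^{b'}\bm h_{a,a}\geq\bm h_{b,b'}+\bm h_{b+1,b'-1},
\]
since both sides subtract the same edges, and the edges added on the right are among those added on the left.
Shorter intervals contribute at most two terms as they stand.
Thus at most $2k+2$ terms remain, and $\bm x$ dominates a convex combination of cycles through $R$.
In particular, $\bm x$ is nonnegative and $k$-routable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
For small $\beta$, the condition $2\leq\beta n$ makes $p$ large.
In the tetrahedron instance, take the closed walk $ABCOABOCA$, of length $4p+4p/\sqrt3$.
In the other two instances, go forward along the third line or path, back along the first, forward along the third again, and back along the second.
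The lengths are $4p+8$ and $4p$.
Each walk costs at most $\TOUR(\bm c)+69$, and runs twice in the same direction past $p-1$ inner cities at unit spacing.

On every segment that is traversed twice, assign the inner cities alternately to the two passes.
Keep one visit to every other city.
This gives a tour whose edges cost at most 4 and to which Lemma~\ref{lem:ladder} applies with $q=p-2$.
Theorem~\ref{thm:cuts}, with $d=\ell=4$, yields
\[
 4^5\gamma k^3\log_2N\geq\frac{p-4}{k+1}-69,
\]
and the result follows for a sufficiently small $\beta$.
\end{proof}

\subsection{A comparison with subtour branching}
\emph{Subtour branching} \cite{CN} divides a node by $x(\delta(S))=2$ or $x(\delta(S))\geq4$ for a set $S$ of cities.
Edge branching is the case $|S|=2$.
The next theorem shows that the exponent in Corollary~\ref{cor:main} is optimal up to a constant factor, and that the corollary does not extend to this rule.

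\begin{theorem}\label{thm:theta}
The theta instance has $\TOUR(\bm c)=4p-2$.
It is solved over $P_{SEP}$ by a subtour-branching tree with $p^2/4$ leaves, whereas the smallest edge-branching tree that solves it has $2^{\Theta(p)}$ leaves.
\end{theorem}
\begin{proof}
Using two paths once, and all but one edge of the third path twice, gives $\TOUR(\bm c)\leq4p-2$.
Let $H_i$ be the set of cities within distance $i$ of $s$, for $0\leq i<p$.
The three graph edges leaving $H_i$ form \emph{level} $i$.
Branch on $H_{p/2-1},H_{p/2-2},\dots$ until a cut is set to 2, and then on $H_{p/2},H_{p/2+1},\dots$ in the same way.
The cuts of $H_0$ and $H_{p-1}$ equal 2 by the degree constraints, so there are $p^2/4$ leaves.

A point $\bm x\in P_{SEP}$ in a leaf has indices $i<p/2\leq i'$ with $x(\delta(H_i))=x(\delta(H_{i'}))=2$, and $x(\delta(H_j))\geq4$ for $i<j<i'$.
Route its edges along shortest paths, and let $Y_j$ be the resulting load on level $j$.
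Then $\bm c^T\bm x=\sum Y_j$, and $Y_j\geq4$ for $i<j<i'$.
Any two edges on one of the three paths form a cut and carry load at least 2 together.
Hence $Y_i+Y_{i'}\geq6$.

For $j<i$, count only the load from edges of $\bm x$ with an endpoint in $H_i$.
Shortest paths between cities of $H_i$ stay inside $H_i$, since $i<p/2$.
A shortest path with one endpoint in $H_i$ crosses level $i$ once, since three crossings would need more than $p$ edges and the diameter is $p$.
So the counted load on level $i$ is exactly 2.
On each of the three paths, the cities between levels $j$ and $i$ lie in $H_i$, so their two boundary edges carry counted load at least 2.
Thus $Y_j\geq6-2=4$.
By symmetry, the same holds for $j>i'$.
Altogether $\bm c^T\bm x\geq4(p-2)+6=4p-2$.
Every tour lies in some leaf, so this proves the first two assertions.

The weighting equal to 1 on the graph edges is cut-feasible and costs $3p$.
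By Theorem~\ref{thm:sep}, edge branching needs at least $2^{(p-2)/\gamma}$ leaves.
For the upper bound, grow a path from $s$ by branching successively on the edges from its last city to the unvisited cities.
Stop when the LP is infeasible, the path is Hamiltonian, or its cost reaches $4p-2$.
Each path that is extended is described by a walk of fewer than $4p$ steps in a graph of maximum degree 3, with some steps marked as stops.
There are $2^{O(p)}$ such descriptions, and each causes at most $n$ branchings.
\end{proof}

\section{Conclusions}
We have shown that, for edge branching over the SEP, a large additive gap relative to the edge costs of an LP solution forces a large tree on every metric instance.
The same holds after adding all $k$-terminal cuts, for the gap left by any point with bounded support degree.

The bound \eqref{eq:ih} suggests a variant of the generator in \cite{VGMG}.
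Treat $\Delta$ as a variable, impose $c_e\leq1$ on the support of $\bar{\bm x}$, and maximize $\Delta-\bm c^T\bar{\bm x}$ over real metrics.
This LP maximizes the right-hand side of \eqref{eq:ih}, and it needs the same separation routines as IH-OPT.
We have not tested it computationally.

Two questions remain open.
One is whether a result like Theorem~\ref{thm:cuts} holds with combs of unbounded size.
The other is whether Theorem~\ref{thm:sep} holds for subtour branching when $\ell$ is replaced by the diameter of the instance, which Theorem~\ref{thm:theta} does not exclude.

\end{document}
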